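# Size-Independent Local Methods for Pixelwise Stationarity in Constrained Non-Lipschitz Image Restoration: Polynomial Cost If and Only If NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the work needed to find an approximate stationary point of a linearly constrained non-Lipschitz restoration model depends on the number $n$ of pixels, when the accuracy $\epsilon$ is required at every pixel. We consider models with a smooth data term and interactions of bounded range, whose constraints are pixel bounds and local inequalities with a uniform Slater point. We give a method in which each pixel reads the data within distance $O(\epsilon^{p-2}\log(1/\epsilon))$ and performs $\exp(O(\epsilon^{p-2}\log^2(1/\epsilon)))$ operations, independently of $n$ apart from address arithmetic. We prove that a randomized local method with size-independent cost polynomial in $1/\epsilon$ exists if and only if NP = RP. Hardness already holds for TV$^p$ deblurring with pixel-dependent bounds, for every $0<p<1$, every fixed positive symmetric kernel of odd size at least $5\times5$, and every regularization parameter below an explicit threshold. For this problem, if one-way permutations exist and repeated squaring has no polynomial parallel speedup, then no polynomial-size parallel algorithm, local or not, has depth $n^\beta\,\mathrm{poly}(1/\epsilon)$ with $\beta<1$. The exponent $\beta=1$ is attained.

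**Key words.** Image restoration, non-Lipschitz optimization, worst-case complexity, size independence, local algorithm, parallel complexity

**AMS subject classifications.** 90C26, 90C60, 68Q17, 94A08

## 1. Introduction

We study the restoration of an image $x$ on the pixel set $V=\{1,\dots,N\}^2$, with $n=N^2$, by the model

$$
\begin{aligned}
\min\quad & f(x):=\Theta(x)+\sum_{i=1}^m\varphi(|d_i^Tx|^p)\\
\text{s.t.}\quad & x\in\Omega:=\{x:\ l\le x\le u,\ Ax\le b\}.
\end{aligned}\tag{1.1}
$$

Here $0<p\le1$, $0\le l_v\le u_v\le1$, $\Theta$ is a smooth data term, and the $d_i^T$ are the rows of a matrix $D$ of filters. The standard example is TV$^p$ deblurring,

$$
\min_{l\le x\le u}\ \|Kx-y\|^2+\lambda\sum_{v\sim v'}|x_v-x_{v'}|^p, \tag{1.2}
$$

where $K$ is a convolution, $y\in[0,1]^V$ is the observed image, and the sum runs over horizontally or vertically adjacent pairs.

Bian and Chen [3] proved that their smoothing quadratic regularization (SQR) algorithm finds an $\epsilon$ scaled first order stationary point of (1.1) in $O(\epsilon^{-2})$ iterations. In [3, Remark 4.1] they raise the question of how the complexity depends on the dimension. They note that $n$ does not appear in their bound, and their experiments on random data show iteration counts that do not grow with $n$. However, the bound is proportional to the initial objective gap. This gap is a sum over pixels and is in general of order $n$. The same factor occurs in other bounds for non-Lipschitz problems [4, 7, 13, 17]. These results leave open whether a large image can be processed in as few steps as a small one.

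Known lower bounds do not answer this question. Those in [6], and the parallel bounds in [16, 22], concern functions hidden behind an oracle, whereas (1.2) is explicit. Finding a KKT point of a box-constrained quadratic program is CLS-complete [11], and cryptographic assumptions imply lower bounds on the time and depth of local search [10, 14]. These results do not address explicit lattice problems in which $1/\epsilon$ is an arbitrarily small power of $n$.

The closest positive result is due to Balliu et al. [1]. They solve discrete local optimization problems on graphs of bounded degree in polylogarithmically many communication rounds, with unrestricted computation at the nodes. Restricting that computation can change the round complexity of specially designed problems [8].

In this paper, we answer the question for a pixelwise form of the stationarity condition of [3]. A method is called local if it computes each pixel of its output from the data near that pixel.

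1. **Size independence is possible.** Suppose that the interactions have bounded range and $Ax\le b$ has a uniform Slater point (Assumption 2.1). Then there is a deterministic local method whose reach and work per pixel depend only on $\epsilon$. The work is exponential in a power of $1/\epsilon$ (Theorem 5.1).
2. **The work of a size-independent randomized local method can be made polynomial in $1/\epsilon$ if and only if NP = RP** (Theorem 5.2). Under the randomized exponential time hypothesis, exponential dependence on some power of $1/\epsilon$ is necessary (Corollary 5.3).
3. **Global communication does not remove the factor $n$.** Under two standard cryptographic assumptions, polynomial-size parallel algorithms cannot have depth $n^\beta\,\mathrm{poly}(1/\epsilon)$ with $\beta<1$ (Theorem 5.4). Coordinate descent attains $\beta=1$.

The lower bounds hold for (1.2) itself, with $p$, $\lambda$ and the kernel fixed as in Assumption 4.1. Only $y$ and the pixel-dependent bounds $l,u$ vary. Finding the stationary point takes polynomial time; what is hard is to find it without a long chain of dependent steps.

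Our method adapts an idea of [1]: later phases demand larger improvements, so that they cannot disturb earlier ones. We combine it with Ekeland's penalization [9], the smoothing of [3], and a size-independent bound on the multipliers. The lower bounds use a one-sided form of the quadratic gate of [11], a linear form of the planar crossover [18], and garbled circuits [2, 21]. The main new construction is a deblurring problem whose approximate stationary points must carry a verifiable bit string across an arbitrarily large image, at an accuracy independent of the distance.

Section 2 defines pixelwise stationarity and local methods. Section 3 presents the method, and Section 4 constructs the hard problems. Section 5 proves the complexity theorems.

**Notation.** Distances between pixels are in the maximum norm, and $B(v,r)$ is the closed ball in $V$. We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The rows of $A$ are $a_j^T$, and $\Phi(t)$ is the derivative of $\varphi(|t|^p)$ at $t\ne0$. Throughout, $1/\epsilon\ge2$ is an integer. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ never depend on the image size.

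## 2. Pixelwise first order condition

**Assumption 2.1.** There are constants $\rho\in\mathbb N$, $C_0$ and $s_0>0$, independent of $N$, with the following properties.

- (i) $\Theta=\sum_v\Theta_v$, where $\Theta_v$ depends only on the pixels in $B(v,\rho)$. On $[0,1]^V$, its gradient is bounded by $C_0$ and is $C_0$-Lipschitz.
- (ii) Each row of $D$ or $A$ is attached to a pixel $v$, is supported in $B(v,\rho)$, and has $\ell_1$ norm at most $C_0$. At most $C_0$ rows are attached to a pixel, and $|b_j|\le C_0$.
- (iii) $\varphi$ is continuous on $[0,\infty)$. On $(0,\infty)$, $\varphi'$ is bounded by $C_0$ and is $C_0$-Lipschitz.
- (iv) Some $x^\circ$ satisfies $l\le x^\circ\le u$ and $a_j^Tx^\circ\le b_j-s_0$ for all $j$.
- (v) The number $p$, the function $\varphi$, and the data attached to a pixel can be evaluated to accuracy $\tau$ in time $\mathrm{poly}(1/\tau)$.

The point $x^\circ$ need not be known, and $l_v=u_v$ is allowed. Condition (iv) is void for (1.2).

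For a point $x$ in a box $[l,u]$ and a vector $g$, put

$$
\operatorname{gap}(x,g)=\max_v\ \max_{z\in[l_v,u_v]}g_v(x_v-z).
$$

We call $x$ *$\delta$-stationary* for a differentiable function $q$ on a box if $\operatorname{gap}(x,\nabla q(x))\le\delta$.

**Definition 2.2.** A point $x\in\Omega$ is a *pixelwise $\epsilon$ stationary point* of (1.1) if there are vectors $\xi$ and $\gamma\ge0$ such that $\xi_i=\Phi(d_i^Tx)$ whenever $|d_i^Tx|>\epsilon$, and

$$
\operatorname{gap}\big(x,\nabla\Theta(x)+D^T\xi+A^T\gamma\big)\le\epsilon,\qquad
\gamma_j(b_j-a_j^Tx)\le\epsilon\quad\text{for all }j.
$$

At $\epsilon=0$ this is the scaled first order condition of [3]. For $\epsilon>0$, [3] measures the residual in an orthonormal basis of the space orthogonal to the rows with $|d_i^Tx|\le\epsilon$, and sums the complementarity errors. Definition 2.2 needs no basis and treats each pixel and constraint separately. Our upper bounds concern this definition. The lower bounds also apply to that of [3], in the sense of Remark 5.1.

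**Example 2.3.** Number the pixels along a snake-shaped path. Fix $x_1=1$, let the other pixels range over $[0,1]$, and take

$$
f(x)=\sum_{j=2}^n(1-x_{j-1}x_j)+|x_1|^p.
$$

A pixelwise $1/4$ stationary point satisfies $x_{j-1}(1-x_j)\le1/4$, so every $x_j$ is at least $1/2$. Here SQR moves only coordinates with a nonzero partial derivative. From $(1,0,\dots,0)$ it therefore needs at least $n-1$ iterations.

**Definition 2.4.** A *local method* with *reach* $R$ and *cost* $T$ is an algorithm that is run at each pixel $v$. It receives $\epsilon$, $N$, $v$ and access to the data attached to $B(v,R)$. It returns a rational $t_v\in[0,1]$ in $T\cdot\mathrm{poly}(\log N)$ bit operations. All pixels may share one random string. For every instance, the image

$$
x(t)_v=l_v+t_v(u_v-l_v)
$$

must be pixelwise $\epsilon$ stationary with probability at least $2/3$. The method is *size independent* if $R$ and $T$ depend only on $\epsilon$.

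The factor $\mathrm{poly}(\log N)$ allows for address arithmetic. Our method needs it only to reduce $v$ modulo a period depending on $\epsilon$. Any scheme with $k$ iterations, each updating a pixel from a bounded neighborhood in time $T'$, has reach $O(k)$ and cost $O(k^3T')$.

## 3. A local smoothing method

Assumption 2.1 holds throughout this section.

### 3.1. Smoothing approximation

As in [3], let $\theta(t)=|t|$ for $|t|>\epsilon$ and $\theta(t)=t^2/(2\epsilon)+\epsilon/2$ otherwise. Put $\psi(t)=\varphi(\theta(t)^p)$. Since $\theta\ge\epsilon/2$, the derivative $\psi'$ is bounded by $O(\epsilon^{p-1})$ and is $O(\epsilon^{-2})$-Lipschitz. It equals $\Phi$ for $|t|>\epsilon$.

Let $\Gamma=C_1\epsilon^{p-1}$, and let $H$ be a primitive of

$$
H'(t)=\Gamma\min\{1,(1+\Gamma t/\epsilon)^+\}.
$$

Define

$$
F(x)=\Theta(x)+\sum_i\psi(d_i^Tx)+\sum_jH(a_j^Tx-b_j).
$$

**Lemma 3.1.** *If the constant $C_1$ is large enough, every $\epsilon$-stationary point of $F$ on $[l,u]$ is a pixelwise $\epsilon$ stationary point of (1.1).*

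*Proof.* Take $\xi_i=\psi'(d_i^Tx)$ and $\gamma_j=H'(a_j^Tx-b_j)$. If $\gamma_j>0$, then $b_j-a_j^Tx<\epsilon/\Gamma$, which gives the complementarity condition. It remains to prove feasibility.

Fix a row $j_0$, attached to $v_0$. Choose a constant $\nu>0$ with $C_0(e^{\nu\rho}-1)\le s_0/4$, and put $\chi_v=\exp(-\nu\|v-v_0\|_\infty)$. Then $\sum_v\chi_v=O(1)$. We may assume $\Gamma\ge4/s_0$. For a row $j$ attached to $v$ with $\gamma_j>0$, we have $a_j^T(x-x^\circ)\ge3s_0/4$. Hence

$$
\sum_{v'}\chi_{v'}a_{jv'}(x_{v'}-x^\circ_{v'})\ge\chi_v\Big(\frac{3s_0}4-C_0(e^{\nu\rho}-1)\Big)\ge\frac{s_0}2\chi_v .
$$

Multiply $\partial_vF(x)(x_v-x_v^\circ)\le\epsilon$ by $\chi_v$ and sum over $v$. The entries of $\nabla\Theta+D^T\xi$ are $O(\epsilon^{p-1})$, so $\gamma_{j_0}\le C_2\epsilon^{p-1}$ with $C_2$ independent of $C_1$. For $C_1>C_2$ we get $\gamma_{j_0}<\Gamma$, that is, $a_{j_0}^Tx<b_{j_0}$. $\square$

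We next discretize. Write $F(x(t))=\mathrm{const}+\sum_vF_v(t)$, where $F_v$ collects the terms attached to $v$ and $F_v(0)=0$. The partial derivatives of $F(x(t))$ are $O(\epsilon^{-3})$-Lipschitz. Choose an integer $1/h=O(\epsilon^{-4})$ so that the first order Taylor error of a step $\pm h$ in one coordinate is at most $\epsilon h/4$.

From now on, $t\in\{0,h,\dots,1\}^V$. Tabulate each $F_v$ by dyadic values $\hat F_v$ with error at most $\epsilon h/(8(2\rho+1)^2)$, and put $\hat F=\sum_v\hat F_v$. Each table is computed in time $\mathrm{poly}(1/\epsilon)$. It is Lipschitz in the $\ell_1$ norm with a constant $L_\epsilon=O(\epsilon^{p-1})$, which we take to be at least $1$.

**Lemma 3.2.** *If no admissible step $\pm h$ in one coordinate of $t$ lowers $\hat F$ by more than $\epsilon h/2$, then $x(t)$ is pixelwise $\epsilon$ stationary.*

*Proof.* A step changes at most $(2\rho+1)^2$ terms, so it lowers $F(x(t))$ by at most $3\epsilon h/4$. The derivative in each admissible coordinate direction is therefore at least $-\epsilon$. Thus $x(t)$ is $\epsilon$-stationary for $F$, and Lemma 3.1 applies. $\square$

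### 3.2. Stability and the algorithm

Choose a multiple $r$ of $2\rho$, of size $O(\epsilon^{p-2}\log(1/\epsilon))$, such that

$$
h\Big(1+\frac{\epsilon}{16(2\rho+1)^2L_\epsilon}\Big)^{r/(2\rho)}>(2r+1)^2. \tag{3.1}
$$

Put $r'=r+2\rho$. We say that $t$ is *$\alpha$-stable at $v$* if

$$
\hat F(z)\ge\hat F(t)-\alpha\|z-t\|_1
$$

for all grid vectors $z$ that equal $t$ outside $B(v,r)$. This property depends only on the values of $t$ in $B(v,r')$.

**Lemma 3.3.** *Let $t$ be $\alpha$-stable at $v$, and let $\alpha'\ge\alpha+\epsilon/8$. Suppose that $t'$ minimizes $\hat F(z)+\alpha'\|z-t\|_1$ over the grid vectors that equal $t$ outside a given set. Then $t'_v=t_v$.*

*Proof.* Let $m(s)$ be the $\ell_1$ norm of $t'-t$ on $B(v,s)$. For $0\le s\le r$, let $z$ equal $t'$ on $B(v,s)$ and $t$ elsewhere. Let $z'$ equal $t$ on $B(v,s)$ and $t'$ elsewhere. Stability and minimality give

$$
\hat F(z)\ge\hat F(t)-\alpha m(s),\qquad \hat F(z')\ge\hat F(t')+\alpha'm(s).
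$$

Only terms that involve both the ball and its complement contribute to $\hat F(z)+\hat F(z')-\hat F(t)-\hat F(t')$. For such a term, compare $z$ with $t'$ and $z'$ with $t$. The relevant differences lie in $B(v,s+2\rho)\setminus B(v,s)$, so

$$
\frac\epsilon8m(s)\le2(2\rho+1)^2L_\epsilon\big(m(s+2\rho)-m(s)\big).
$$

If $t'_v\ne t_v$, then $m(0)\ge h$. Iterating and using (3.1) gives $m(r)>(2r+1)^2$, which is impossible. $\square$

> **Local Smoothing (LS) Algorithm.**
>
> **Step 0: Initialization.** Divide $V$ into square tiles of side $9r'$, truncated at the boundary. Give them four colors according to the parities of their two indices. The *window* of a tile is the set of pixels within distance $4r'$ of it. Set $t^0=0$.
>
> **Step 1: Four phases.** For $k=1,\dots,4$, let $t^k$ be the lexicographically first minimizer of $\hat F(z)+(k\epsilon/8)\|z-t^{k-1}\|_1$ over the grid vectors that equal $t^{k-1}$ outside the windows of color $k$.
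>
> **Step 2: Output.** Return $t^4$.

Windows of one color are more than $2\rho$ apart. Each phase therefore splits into independent *window problems*.

**Proposition 3.4.** *The image $x(t^4)$ is a pixelwise $\epsilon$ stationary point of (1.1).*

*Proof.* Consider a tile of color $k$. By minimality and the triangle inequality, $t^k$ is $(k\epsilon/8)$-stable at all pixels within distance $3r'$ of the tile. By Lemma 3.3, the next phase changes none of these pixels. Hence $t^{k+1}$ is $(k\epsilon/8)$-stable within distance $2r'$ of the tile.

Each later phase likewise loses a margin $r'$, and at most three phases follow phase $k$. Thus $t^4$ is $(\epsilon/2)$-stable at every pixel, and Lemma 3.2 applies. $\square$

## 4. Construction of hard deblurring problems

Let $K$ be convolution with a kernel $k$, with zero padding. Define

$$
\omega(v)=\sum_{v'}k(v')k(v'+v),\qquad \omega_0=\omega(0,0),\quad\omega_1=\omega(2\rho,0),\quad\omega_2=\omega(2\rho,2\rho).
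$$

**Assumption 4.1.** The kernel is positive on $\{-\rho,\dots,\rho\}^2$ with $\rho\ge2$, vanishes elsewhere, has sum one, and is invariant under the symmetries of the square. Moreover,

$$
0<p<1,\qquad 0<\lambda\le\omega_*/4,\qquad\text{where }\omega_*=\omega_0-2\omega_1.
$$

The parameters $k,p,\lambda$ are fixed and computable as in Assumption 2.1(v).

Since $\omega_1=\sum_jk(\rho,j)^2$ and $\omega_2=k(\rho,\rho)^2$, we have $0<2\omega_2\le\omega_1$ and $\omega_*>0$. For the $7\times7$ Gaussian kernel of [3], normalized to sum one, $\omega_*/4>0.009$.

**Definition 4.2.** A *chain* of width $w$ and length $J$ consists of blocks $X_0,\dots,X_J$ of at most $w$ Boolean variables each, fixed values for $X_0$, and at most $w$ *rules* $G\to L$ for each *stage* $j=1,\dots,J$. The *guard* $G$ is a formula in conjunctive normal form (CNF) with at most $w$ clauses and $w$ variables, taken from $X_{j-1}\cup X_j$. No clause contains a variable twice. The *head* $L$ is a literal on a variable of $X_j$.

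An assignment $c^*$ is *derivable* if it takes the fixed values on $X_0$ and the other variables can be ordered as follows. Each is the head variable of a rule whose guard and head are true at $c^*$, and whose guard involves only $X_0$ and earlier variables.

An assignment $c$ is *faithful* to $c^*$ if, for every rule whose guard is true at $c$, we have $c=c^*$ on the variables of that guard and the head is true at $c^*$.

The aim of this section is the following reduction. Its essential feature is that $\epsilon$ does not depend on $J$.

**Proposition 4.3.** *Let Assumption 4.1 hold. Every chain of width $w$ and length $J=M^2$, $M\ge3$, yields an instance of (1.2) with $N=M\,\mathrm{poly}(w)$ and a tolerance $\epsilon=1/\mathrm{poly}(w)$, both determined by $w$ and $M$. Each Boolean variable has a pixel, from which a bit is read by a threshold. The following statements hold.*

- *(i) The data $y_v,l_v,u_v$ are multiples of $\epsilon$. They are computable in time $\mathrm{poly}(w,\log M)$ from $v$ and the descriptions of $O(1)$ stages.*
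- *(ii) The fixed values of $X_0$ affect only the bounds at the pixels of $X_0$. These pixels are at distance at least $M$ from those of $X_J$.*
- *(iii) Let $c$ be read from a pixelwise $\epsilon$ stationary point. If $c$ is faithful to a derivable assignment $c^*$, then $c=c^*$.*

### 4.1. A quadratic program for a chain

Relax each Boolean variable to $x_i\in[0,1]$, and keep those of $X_0$ fixed. The value $L(x)$ of a literal is $x_i$ or $1-x_i$.

Consider a rule $G\to L$, and let $I$ be the set of variables of $G$. Give this rule its own *gates*: one for each $i\in I$, one for each clause $C$, and an output gate $o$. A gate $g$ has two variables $a_g,z_g$ and an affine argument $s_g$, where

$$
s_i=2x_i-1,\qquad s_C=1-2\sum_{L'\in C}L'(x),\qquad
s_o=\frac14-\sum_{i\in I}(x_i-a_i)-\sum_Ca_C .
$$

The variables $a_g,z_g$ range between $0$ and an integer of size $\mathrm{poly}(w)$ that exceeds every possible value of $|s_g|$ by at least $1$. Put $r_g=s_g-a_g+z_g$ and $\eta=1/(200w)$. The energy of the rule is

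$$
\sum_g\Big(\frac12r_g^2+a_gz_g\Big)-\eta\,a_oL(x). \tag{4.1}
$$

Let $q_j$ be the total energy of the rules of stage $j$, and let $q=\sum_jq_j$.

All stages have the same weight. This is possible because $L(x)\ge0$: the reaction of a rule on the variables of its guard only pushes them toward their rounded values.

**Lemma 4.4.** *There is $\delta_1=1/\mathrm{poly}(w)$ with the following property. Let $c$ be obtained by rounding the $x$-part of a $\delta_1$-stationary point of $q$. If $c$ is faithful to a derivable $c^*$, then $c=c^*$.*

*Proof.* Put $\sigma=\sqrt{\delta_1}$, and assume $\sigma\le\eta/2$. We first analyze one rule. We have

$$
\partial_{a_g}q=a_g-s_g+F_g,\qquad\partial_{z_g}q=z_g+s_g,
$$

where $F_o=-\eta L(x)$, $F_i=r_o$ and $F_C=-r_o$. If $|F_g|\le1$, testing stationarity against the values $(s_g-F_g)^+$ and $s_g^-$ gives

$$
|a_g-(s_g-F_g)^+|\le\sigma,\qquad|z_g-s_g^-|\le\sigma. \tag{4.2}
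$$

Consequently

$$
|r_g-\vartheta_gF_g|\le2\sigma\quad\text{for some }\vartheta_g\in[0,1], \tag{4.3}
$$

where we may take $\vartheta_g=1$ if $s_g\ge|F_g|$ and $\vartheta_g=0$ if $s_g\le-|F_g|$.

For the output gate this yields $|r_o|\le2\eta$ and $r_o\le2\sigma$. Thus (4.2) and (4.3) apply to all gates, and $|a_g-s_g^+|\le3\eta$ for $g\ne o$. Since $x_i-(2x_i-1)^+=|x_i-c_i|$, we obtain

$$
\Big|s_o-\frac14+\sum_{i\in I}|x_i-c_i|+\sum_Cs_C^+\Big|\le6w\eta=0.03. \tag{4.4}
$$

For $i\in I$, the derivative of the sum over gates in (4.1) with respect to $x_i$ is

$$
\Delta_i=2r_i-r_o+\sum_{C\ni i}\pm2r_C .
$$

Call the rule *active* if $s_o>-\eta$. For an inactive rule, (4.2) and (4.3) give $a_o\le\sigma$ and $r_g=O(\sigma)$ for all $g$. Hence $\Delta_i=O(w\sigma)$.

For an active rule, (4.4) gives $\sum_I|x_i-c_i|+\sum_Cs_C^+<0.3$. A clause false at $c$ would have $s_C\ge0.4$, so $G$ is true at $c$. It follows that $s_C\le-0.4$ for all $C$, and $(2c_i-1)s_i\ge0.4$ for all $i\in I$. Thus $\vartheta_C=0$ and $\vartheta_i=c_i$, and

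$$
(2c_i-1)\Delta_i=r_o+O(w\sigma)\le O(w\sigma). \tag{4.5}
$$

We now prove $|x_i-c_i^*|\le1/(10w)$ by induction along the derivation of $c^*$. The claim holds on $X_0$. Consider the next variable $i$, and put $e=2c_i^*-1$. At most $2w$ rules contribute to $e\,\partial_{x_i}q$, in the following ways.

- A rule whose guard contains $i$ contributes $e\Delta_i\le O(w\sigma)$. For an active rule this follows from (4.5), because faithfulness gives $c_i=c_i^*$.
- A rule whose head on $i$ is false at $c^*$ is inactive, by faithfulness. Its head contributes at most $\eta\sigma$.
- A head on $i$ that is true at $c^*$ contributes $-\eta a_o\le0$. For the rule that derives $i$, the induction hypothesis and (4.4) give $s_o\ge0.12$, so $a_o\ge0.1$.

Therefore

$$
e\,\partial_{x_i}q\le-\eta/10+O(w^2\sigma)\le-\eta/20,
$$

provided that $\delta_1$ is a small constant times $w^{-6}$. Testing stationarity against $c_i^*$ gives $|x_i-c_i^*|\le20\delta_1/\eta\le1/(10w)$. $\square$

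### 4.2. Embedding in the pixel lattice

We add auxiliary variables twice, and remove them by the next lemma.

**Lemma 4.5.** *Let $Q(x,v)$ be quadratic on a box. Suppose that all coefficients and bounds have modulus at most $P$, and each variable occurs in at most $P$ monomials. Suppose that $\nabla^2_{vv}Q$ is block diagonal, with blocks of order at most $P$ and eigenvalues at least $1/P$. Assume that the unconstrained minimizer $v(x)$ is feasible for every feasible $x$. If $(x,v)$ is $\delta$-stationary for $Q$, then $x$ is $(\delta+2P^4\sqrt\delta)$-stationary for $\min_vQ(x,v)$.*

*Proof.* Sum the stationarity inequalities over one block, testing against $v(x)$. This gives $\|v-v(x)\|^2/P\le P\delta$ on the block. Thus $\nabla_xQ(x,v)$ differs from $\nabla_xQ(x,v(x))$ by at most $P^3\sqrt\delta$ in each coordinate. The latter vector is the gradient of $\min_vQ$, and each interval has length at most $2P$. $\square$

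The *graph* of a quadratic function has a vertex for each variable and an edge for each nonzero mixed monomial.

**Lemma 4.6.** *There are a quadratic function $q^\flat$ on a box with integer bounds of size $\mathrm{poly}(w)$, and $\delta_2=1/\mathrm{poly}(w)$, such that every $\delta_2$-stationary point of $q^\flat$ restricts to a $\delta_1$-stationary point of $q$. Its nonconstant coefficients have modulus at most $4$, and its nonzero mixed coefficients have modulus at least $1$. Its graph is drawn in a square of $\mathbb Z^2$ of side $M\,\mathrm{poly}(w)$, with edges that are grid paths of length at most $3$ meeting only at common endpoints.*

*Proof.* Place the stages in an $M\times M$ array of squares, in snake order. Subdivide the squares into $\mathrm{poly}(w)$ cells each, and separate them by strips one cell wide.

Each variable of $q$ occupies a cell, called its *terminal*. For $1\le j<J$, put the terminals of $X_j$ in the strip between squares $j$ and $j+1$. Put the other variables of $q_j$ along the boundary of square $j$. In this square, run a wire from each terminal of $q_j$ so that every two wires cross. For instance, bring the wires side by side and reverse their order by exchanges of neighbors. Two wires share a cell only when they cross straight through it.

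Put one new variable in each cell that carries a single wire. In a crossing cell, put five variables: $a,a'$ where one wire enters and leaves, $b,b'$ where the other does, and $s$ at the center. Give this cell the energy

$$
(s-a-b)^2+(a'-s+b)^2+(b'-s+a)^2. \tag{4.6}
$$

Whenever a wire passes from one cell to the next, add the squared difference of the two variables that it joins. Let $E_j$ be the resulting energy in square $j$.

Write $x$ for the terminals and $v$ for the new variables of this square. The energy $E_j$ vanishes exactly when every wire carries the value of its terminal and $s=a+b$ at every crossing. Write this condition as $v=Ux$. Both $a'-a$ and $b'-b$ are sums of two residuals in (4.6). Hence every entry of $v-Ux$ is a signed sum of $\mathrm{poly}(w)$ residuals. It follows that $E_j$ is a quadratic form in $v-Ux$ with eigenvalues at least $1/\mathrm{poly}(w)$.

Obtain $\tilde q_j$ from $q_j$ by replacing each mixed monomial with the product $ab$ at one crossing of the two corresponding wires. Then $\tilde q_j(x,Ux)=q_j(x)$. Put

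$$
q^\flat=\sum_j(E_j+\tau\tilde q_j).
$$

For small $\tau=1/\mathrm{poly}(w)$, completing the square gives

$$
\min_v(E_j+\tau\tilde q_j)=\tau q_j+\tau^2e_j,
$$

where the coefficients of the quadratic $e_j$ are bounded by $\mathrm{poly}(w)$ independently of $\tau$. The minimizer is also bounded by $\mathrm{poly}(w)$, and we choose the bounds of $v$ to contain it. Take $\tau$ so small that $\tau\sum_je_j$ changes any gap by at most $\delta_1/2$. Then choose $\delta_2$ so that Lemma 4.5 gives accuracy $\tau\delta_1/2$. This proves the assertion on stationary points.

The mixed coefficients of $\sum_jE_j$ have modulus $2$ or $4$, and its square coefficients are at most $3$. The perturbation affects only linear terms, squares of terminals, and the coefficients of $ab$, which equal $2$. Thus the coefficient bounds hold for small $\tau$.

Finally, represent each cell by a $3\times3$ block of grid points. Put a single variable at the center. In a crossing, put $s$ at the center and $a,a',b,b'$ at the midpoints of the sides, and route the edges $ab$, $ba'$, $ab'$ through three corners. This is the required drawing. $\square$

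In (1.2) the mixed coefficients are dictated by the kernel. We now obtain the desired couplings by changing only the coefficients of squares.

**Lemma 4.7.** *There are a set $S\subset2\rho\mathbb Z^2$ of diameter at most $M\,\mathrm{poly}(w)$, a number $\delta_3=1/\mathrm{poly}(w)$, and a function*

$$
Q(\zeta)=\sum_{\substack{v,v'\in S\\v\ne v'}}\omega(v-v')\zeta_v\zeta_{v'}+\sum_{v\in S}(A_v\zeta_v^2+B_v\zeta_v)+\mathrm{const} \tag{4.7}
$$

*on a box with integer bounds of size $\mathrm{poly}(w)$, such that every $\delta_3$-stationary point of $Q$ restricts to a $\delta_2$-stationary point of $q^\flat$. The first sum is over ordered pairs, $|B_v|\le4$, and $-1\le A_v\le\omega_0-\omega_*/2$.*

*Proof.* Magnify the drawing of Lemma 4.6 by a large constant integer $\Lambda$. Send the grid point $(i,j)$ to the pixel $2\rho(i+j,i-j)$. Two of the resulting pixels are within distance $2\rho$ exactly when they are consecutive on an edge path. Each such hop has $\omega$-value $\omega_2$.

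We can change the parity of the length of any path. In the middle of a straight part, and in units of $2\rho$, replace

$$
(0,0),(1,1),(2,2)\qquad\text{by}\qquad(0,0),(1,0),(2,1),(2,2),
$$

or use a reflection of this pattern. Nonconsecutive pixels remain more than $2\rho$ apart, and the new hops have $\omega$-value $\omega_1$ or $\omega_2$.

Consider the path of an edge $e$, with variables $\zeta_0,\dots,\zeta_\ell$ and hop values $g_1,\dots,g_\ell$. Here $\Lambda\le\ell\le3\Lambda+1$. For $m=\lfloor\ell/2\rfloor$ and $\mu\in[0,\omega_*/2]$, put

$$
W_e=\sum_{i=1}^{\ell}g_i(\zeta_{i-1}+\zeta_i)^2+\mu\zeta_m^2.
$$

Let $\bar W_e(\zeta_0,\zeta_\ell)$ be its minimum over the interior variables. Substituting $(-1)^i\zeta_i$ turns the two halves into resistors in series, with resistances $R_1=\sum_{i\le m}1/g_i$ and $R_2=\sum_{i>m}1/g_i$. Minimizing over the middle variable shows that the mixed coefficient of $\bar W_e$ is

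$$
\frac{2(-1)^{\ell+1}}{R_1+R_2+\mu R_1R_2}. \tag{4.8}
$$

Its square coefficients lie in $[0,\omega_2]$, as one sees by setting the interior variables to zero.

Both $R_1$ and $R_2$ are of order $\Lambda$. As $\mu$ goes from $0$ to $\omega_*/2$, the modulus of (4.8) decreases from order $\Lambda^{-1}$ to order $\Lambda^{-2}$. For large $\Lambda$ we can therefore choose the parity and $\mu$ so that (4.8) equals $\Lambda^{-3/2}$ times the coefficient of $e$ in $q^\flat$.

Let $S$ consist of all vertex and path pixels, and define

$$
Q=\Lambda^{-3/2}q^\flat+\sum_e(W_e-\bar W_e).
$$

The mixed terms between endpoints cancel, so $Q$ has the form (4.7). At an interior pixel,

$$
0\le A_v\le2\omega_1+\omega_*/2=\omega_0-\omega_*/2.
$$

At a vertex, $A_v$ is within $4\Lambda^{-3/2}$ of $[0,4\omega_2]$, so the stated bounds hold for large $\Lambda$. The minimum of $Q$ over the interior variables is $\Lambda^{-3/2}q^\flat$. Choose their bounds to contain the minimizers and apply Lemma 4.5, with one block for each path. $\square$

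### 4.3. The deblurring problem

The concavity of $|t|^p$ supplies the required coefficients $A_v$.

*Proof of Proposition 4.3.* Place $S$ in an image of side $N=M\,\mathrm{poly}(w)$, at distance more than $2\rho$ from the boundary. For $v\in S$, define $t_v$ by

$$
2\lambda p(1-p)t_v^{p-2}=\omega_0-A_v. \tag{4.9}
$$

At $t_v=1/2$ the left side is at most $2\lambda\le\omega_*/2$. The right side lies in $[\omega_*/2,\omega_0+1]$. Hence $t_*\le t_v\le1/2$ for a constant $t_*>0$.

Let $\bar x$ equal $1/2+t_v$ at the two horizontal neighbors of each $v\in S$, equal $1/2-t_v$ at its two vertical neighbors, and equal $1/2$ elsewhere. Since $\rho\ge2$, the ball $B(v,\rho)$ contains no other point of $S$ and no neighbor of one. By symmetry, $(K\bar x)_v=1/2$ for $v\in S$.

Fix all pixels outside $S$ at their values in $\bar x$. For $v\in S$, write $x_v=1/2+h\zeta_v$ and impose the bounds of $\zeta_v$ from Lemma 4.7. Here $h=1/\mathrm{poly}(w)$ is a small power of $1/2$. With $e_v$ the unit vector of $v$, take

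$$
y=K\bar x-\frac{h}{2k(0)}\sum_{v\in S}B_ve_v .
$$

For small $h$ all data lie in $[0,1]$. Extend $\zeta$ by zero. Since $(K\zeta)_v=k(0)\zeta_v$ on $S$, we have

$$
\|Kx-y\|^2=\mathrm{const}+h^2\Big(\sum_{v,v'\in S}\omega(v-v')\zeta_v\zeta_{v'}+\sum_{v\in S}B_v\zeta_v\Big).
$$

The four differences at $v\in S$ contribute

$$
2\lambda\big[(t_v+h\zeta_v)^p+(t_v-h\zeta_v)^p\big].
$$

All other differences are constant. Taylor's formula and (4.9) now give

$$
f(x)=\mathrm{const}+h^2Q(\zeta)+\sum_{v\in S}\mathcal E_v(\zeta_v),\qquad|\mathcal E_v'|\le h^4\,\mathrm{poly}(w).
$$

Set $\epsilon=h^4$. Round $y$ and the fixed pixel values to multiples of $\epsilon$. This changes each derivative $\partial_vf$, $v\in S$, by $O(\epsilon)$. All differences that involve $S$ have modulus at least $t_*/2>\epsilon$, so the free multipliers of Definition 2.2 do not act on $S$. A pixelwise $\epsilon$ stationary point therefore gives an $h^2\mathrm{poly}(w)$-stationary point of $Q$. Choose $h$ so that this accuracy is at most $\delta_3$. Lemmas 4.7, 4.6 and 4.4 prove (iii), with threshold $1/2+h/2$.

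All parameters can be chosen in terms of $w$ alone. Every coefficient is given by an explicit formula in the descriptions of the nearby stages, which proves (i). The values of $X_0$ enter only through the bounds at their terminals. These lie in the first row of squares and those of $X_J$ lie in the last, which proves (ii). $\square$

## 5. Worst-case complexity analysis

We begin with the two upper bounds.

**Theorem 5.1.** *Let Assumption 2.1 hold.*

- *(i) The LS algorithm is a deterministic size-independent local method for (1.1), with reach $O(\epsilon^{p-2}\log(1/\epsilon))$ and cost $\exp(O(\epsilon^{p-2}\log^2(1/\epsilon)))$.*
- *(ii) A pixelwise $\epsilon$ stationary point can also be found in $n\,\mathrm{poly}(1/\epsilon)$ parallel sweeps, each with $\mathrm{poly}(1/\epsilon)$ work per pixel.*

*Proof.* (i) Correctness is Proposition 3.4. There are four phases and windows have diameter $O(r)$. Thus $t_v^4$ is determined by $O(1)$ window problems within distance $O(r)$ of $v$. Each is solved by dynamic programming, scanning the window row by row and keeping the values in the last $2\rho+1$ rows as the state. This takes $(1/h+1)^{O(r)}$ operations, with $h$ as in Section 3.

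(ii) Group the pixels by their coordinates modulo $2\rho+1$. Pixels in one group share no term of $\hat F$. In a sweep, treat the groups in turn, and let each pixel take a step $\pm h$ if it lowers $\hat F$ by more than $\epsilon h/2$. The range of $\hat F$ is $O(nL_\epsilon)$. After $O(nL_\epsilon/(\epsilon h))$ sweeps no step is possible, and Lemma 3.2 applies. $\square$

Our main theorem determines when the advantages of these two methods can be combined.

**Theorem 5.2.** *Fix $k,p,\lambda$ as in Assumption 4.1. The following statements are equivalent.*

- *(a) NP = RP.*
- *(b) For every choice of the constants in Assumption 2.1, problem (1.1) has a local method with reach and cost $\mathrm{poly}(1/\epsilon)$.*
- *(c) For some $0\le\beta<1$, problem (1.2) has a local method with reach $N^\beta\,\mathrm{poly}(1/\epsilon)$ and cost $\mathrm{poly}(N/\epsilon)$.*

*Proof.* Assume (a). A window problem is described by a bit string of length at most $\ell=\mathrm{poly}(1/\epsilon)$. Its lexicographically first minimizer can be found with polynomially many NP queries. By (a) and repetition, a randomized polynomial-time algorithm finds it with error probability at most $2^{-\ell-3}$.

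Use the same random string for every window problem. There are fewer than $2^{\ell+1}$ possible descriptions, whatever the size of the image. With probability at least $3/4$, all of them are solved correctly, and we obtain the output of the LS algorithm. This proves (b).

Problem (1.2) satisfies Assumption 2.1, so (b) implies (c).

Assume (c). Valiant and Vazirani [20] give a randomized polynomial-time map between CNF formulas that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability. It therefore suffices to find, in randomized polynomial time, the solution $c^\circ$ of a uniquely satisfiable CNF formula $\Psi$.

Let every block $X_j$ be a copy of the variables of $\Psi$. For each variable $i$ and each bit $\sigma$, give stage $j$ the rule

$$
\Psi(X_{j-1})\wedge(X_{j-1,i}=\sigma)\ \longrightarrow\ (X_{j,i}=\sigma).
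$$

The width $w$ is linear in the size of $\Psi$. Suppose that $X_0$ is fixed to $c^\circ$. Then $c^*=(c^\circ,\dots,c^\circ)$ is derivable. By uniqueness, every assignment is faithful to $c^*$. Proposition 4.3 shows that every pixelwise $\epsilon$ stationary point displays $c^\circ$ at the pixels of $X_J$.

We cannot construct this instance, since we do not know $c^\circ$. However, $N=M\,\mathrm{poly}(w)$, $1/\epsilon=\mathrm{poly}(w)$ and $\beta<1$. We can thus choose $M=\mathrm{poly}(w)$ larger than the reach. By Proposition 4.3(ii), the data seen from the pixels of $X_J$ are then the same as in the instance with $X_0=0$, which we can construct.

Simulate the method at these pixels, with a common random string. This takes polynomial time and returns $c^\circ$ with probability at least $2/3$. Accept only if the returned assignment satisfies $\Psi$. Then SAT belongs to RP, which proves (a). $\square$

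The randomized exponential time hypothesis [15] implies that 3-SAT with $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$.

**Corollary 5.3.** *Under Assumption 4.1 and the randomized exponential time hypothesis, there is $c>0$ such that no local method for (1.2) has both reach and cost $O(\exp(\epsilon^{-c}))$.*

*Proof.* Apply the preceding reduction to a 3-CNF formula with $\nu$ variables and no repeated clause. Then $1/\epsilon\le\nu^a$ for a constant $a$ and large $\nu$. Choose $M$ just larger than the reach, so that $\log N=\mathrm{poly}(\nu)$. By Proposition 4.3(i), each access to the data is answered in polynomial time without constructing the image. The total time is $\exp(O(\nu^{ac}))\,\mathrm{poly}(\nu)$, which is $2^{o(\nu)}$ if $c<1/a$. $\square$

Methods that use line searches, Fourier transforms or global subproblems need not be local. To cover them, we model an arbitrary parallel algorithm by randomized Boolean circuits of bounded fan-in. Size measures work, and depth measures parallel time.

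We use the following standard consequence of a one-way permutation secure against polynomial-size circuits [12, Sections 3.3 and 3.4]. There is a polynomial-time map

$$
s\mapsto(\mathrm{tag}(s),\mathrm{key}(s))\in\{0,1\}^{2\kappa}\times\{0,1\}^{\kappa},\qquad s\in\{0,1\}^\kappa,
$$

in which $\mathrm{tag}$ is injective. The key can be stretched in polynomial time to a string $\mathrm{pad}(s)$ of any prescribed polynomial length. For uniform $s$, polynomial-size circuits distinguish $(\mathrm{tag}(s),\mathrm{pad}(s))$ from uniform with only negligible advantage.

**Theorem 5.4.** *Let Assumption 4.1 hold, and suppose that one-way permutations secure against polynomial-size circuits exist. Suppose that, for some $0\le\beta<1$, randomized circuits of size $\mathrm{poly}(n/\epsilon)$ and depth $n^\beta\,\mathrm{poly}(1/\epsilon)$ find a pixelwise $\epsilon$ stationary point with probability at least $2/3$, for every instance of (1.2) whose data are multiples of $\epsilon$.*

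*Then for every polynomial-time length-preserving map $\mathcal F$ there is a constant $a$ with the following property. For every integer $b\ge1$, all large $\kappa$, and $J=\kappa^{2b}$, the $J$-fold iterate $\mathcal F^J$ on $\kappa$-bit inputs is computed with probability at least $0.6$ by randomized circuits of polynomial size and depth $J^\beta\kappa^a$.*

*Proof.* Take a circuit for $\mathcal F$ with two-input gates, all of whose outputs are gates, and concatenate $J$ copies. Fix an input $z$.

*Garbling.* For each wire $e$ and bit $\sigma$, choose an independent uniform seed $s_{e,\sigma}$. Call it *active* if $e$ carries $\sigma$ on input $z$. The *label* of a seed $s$ lists $s$ and all gate values of a fixed circuit computing its tag and key. The length of a label does not depend on that of the pad. Take pads long enough that each use below has its own segment, of the length of a label.

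Publish all tags and the active labels of the input wires. For each gate $e$ with inputs $e',e''$, and each pair of bits $(\sigma',\sigma'')$, let $\sigma$ be the resulting output bit. Publish the bitwise sum modulo $2$ of the label of $s_{e,\sigma}$, a segment of $\mathrm{pad}(s_{e',\sigma'})$, and a segment of $\mathrm{pad}(s_{e'',\sigma''})$. All these data are computed in depth $\mathrm{poly}(\kappa)$, without evaluating $\mathcal F^J$.

We claim that a polynomial-size circuit, given these data, finds a preimage of an inactive tag with only negligible probability. Go through the wires in topological order, and replace the tag and pad of each inactive seed by uniform strings. When we reach $e$, every ciphertext that contains its inactive label uses the pad of an inactive input. That ciphertext is thus masked by a uniform segment used nowhere else. The data can therefore be generated from the tag and pad of this seed without the seed itself, and the replacement changes the success probability negligibly. There are polynomially many replacements. After the last one, each inactive tag is uniform and has a preimage with probability at most $2^{-\kappa}$. This proves the claim.

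*The chain.* For each gate $e$ of copy $j$, let $X_j$ contain a register $T_e$ for a label, and a register $U_e$ for all gate values of the circuit that stretches its key. The block $X_0$ contains these registers for the input wires, fixed to their active values.

Let $\mathrm{valid}_\sigma(e)$ state that $T_e$ is a consistent evaluation whose tag is $\mathrm{tag}(s_{e,\sigma})$. We use two kinds of rules.

1. If $\mathrm{valid}_\sigma(e)$ holds, the first $i-1$ bits of $U_e$ are consistent, and the inputs of its $i$th gate yield the bit $\tau$, then bit $i$ of $U_e$ is $\tau$.
2. If $\mathrm{valid}_{\sigma'}(e')$ and $\mathrm{valid}_{\sigma''}(e'')$ hold, $U_{e'}$ and $U_{e''}$ are consistent, and they decrypt bit $i$ of the corresponding ciphertext of $e$ to $\tau$, then bit $i$ of $T_e$ is $\tau$.

Each guard is a conjunction of conditions on boundedly many bits, and hence a CNF formula. The width is $\mathrm{poly}(\kappa)$, independently of $J$.

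The assignment $c^*$ formed by the active labels and their pad computations is derivable. Suppose that an assignment $c$ contains no preimage of an inactive tag. Then, by injectivity, every valid register holds its active label. The consistency conditions determine all other bits in a true guard. Hence $c$ is faithful to $c^*$.

*The computation.* Construct the instance of Proposition 4.3, apply the assumed circuits, and read $c$. By the claim and Proposition 4.3(iii), $c=c^*$ with probability at least $2/3-o(1)$. Comparing the tags on the output wires with the published ones then gives $\mathcal F^J(z)$.

By Proposition 4.3(i), all pixels are constructed in parallel in depth $\mathrm{poly}(\kappa)$ once $\log J\le\kappa$. Since $n=J\,\mathrm{poly}(\kappa)$ and $1/\epsilon=\mathrm{poly}(\kappa)$, the total depth is at most $J^\beta\kappa^a$ with $a$ independent of $b$. $\square$

For large $b$, the depth in Theorem 5.4 is at most $J^{(1+\beta)/2}$. For the map $(z,m)\mapsto(z^2\bmod m,\,m)$, this contradicts the assumption of Rivest, Shamir and Wagner [19] that repeated squaring is inherently sequential. The same holds for any iterated sequential function [5]. Given one-way permutations and one such function, the exponent $1$ of $n$ in Theorem 5.1(ii) is optimal.

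**Remark 5.1.** In the instances of Proposition 4.3, no small difference involves a free pixel. An $\epsilon$ scaled first order stationary point in the sense of [3, Definition 2.3] is therefore pixelwise $2\epsilon$ stationary for small $\epsilon$, provided that the basis in that definition contains the unit vectors of the free pixels. The same is true for any basis if the residual is measured in the Euclidean norm. All our lower bounds hold for these two versions.

**Remark 5.2.** The constraints matter in both directions. If all pixels of (1.2) have the same bounds, the best feasible constant image is stationary, because $D^T\xi$ then ranges over all vectors with sum zero. Pixel-dependent bounds are thus essential to the hard instances, in which many pixels are fixed. In the other direction, Assumption 2.1(iv) cannot be dropped from Theorem 5.1(i). If the constraints force all neighbors to be equal and fix one corner at $0$ or $1$, feasibility alone requires reach $N-1$.

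**Remark 5.3.** All results concern the worst case, and they are consistent with the behavior on random data reported in [3]. We have not determined the best power of $1/\epsilon$ in the exponential cost: the constant $c$ in Corollary 5.3 is smaller than the exponent $2-p$ in Theorem 5.1.
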